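# Dominant Sets and Regularization: A Direct Proof of the Spectral Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical dominant-set clustering extracts clusters from the local maximizers of $\mathbf{x}'(A-\alpha I)\mathbf{x}$ on the standard simplex, where $A$ is a symmetric, nonnegative similarity matrix with zero diagonal. It rests on a theorem of Pavan and Pelillo: a proper subset of the data cannot be the support of a local maximizer once $\alpha$ exceeds the largest eigenvalue of its own similarity submatrix. The original proof bounds an auxiliary function and then contradicts the Karush-Kuhn-Tucker conditions. We give a proof that needs neither step. It expands the objective along one segment and compares three terms. The same computation yields the known bound on cluster size for similarities at most one, as well as the spectral bound for constrained dominant sets.

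## 1. Introduction

Pairwise clustering looks for coherent groups of vertices in a graph whose edge weights measure similarity. Dominant sets, introduced by Pavan and Pelillo [5], formalize such groups by extending maximal cliques to weighted graphs. In the tradition of Motzkin and Straus [4], they are found by locally maximizing a quadratic form over the simplex (see [8] for a survey).

To obtain a hierarchy of clusters, Pavan and Pelillo [6] added a regularization term whose weight $\alpha$ sets the scale. Their main result [6, Theorem 2] gives an eigenvalue threshold for $\alpha$ beyond which a given proper subset of the vertices cannot be a cluster. Its proof starts from the Karush-Kuhn-Tucker (KKT) conditions, with the multipliers eliminated. It then introduces a function $\gamma$, defined as a maximum of quotients, bounds $\gamma$ by the Rayleigh-Ritz theorem, and uses the bound to select a vertex at which the conditions fail. The later treatments of constrained dominant sets by Zemene and Pelillo [10] and by Zemene, Alemu and Pelillo [9] follow the same plan, with a max-min quantity in place of $\gamma$.

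In this paper we prove the theorem, under its original hypotheses, directly from the definition of a local maximizer. The hypothesis on $\alpha$ makes the objective negative on the face in question, and a negative value is improved by giving a little weight to *any* unused vertex. No optimality conditions, multipliers, derivatives or auxiliary functions are involved.

Both ingredients have precedents. The closest is [6, Proposition 1], where a negative objective value is played against the KKT conditions in the case that $A-\alpha I$ is negative definite. That argument also applies to a single face, so $\gamma$ is dispensable even in a KKT proof; our computation dispenses with the KKT conditions as well. Moving toward a vertex of the simplex is the step of Frank and Wolfe [1]. It was used algorithmically for dominant sets by Rota Bulò, Bomze and Pelillo [7] and by Johnell and Haghir Chehreghani [3], whose update formula for the objective is the case $\alpha=0$ of the expansion below. Our contribution is only the simpler proof obtained by combining these ideas.

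## 2. The regularized quadratic program

Let $V=\{1,\ldots,n\}$ index the data, and let $A=(a_{ij})$ be an $n\times n$ symmetric, nonnegative matrix with zero diagonal. For $\alpha\ge 0$, the program studied in [6] is

$$
\begin{array}{ll}
\text{maximize} & f_\alpha(\mathbf{x})=\mathbf{x}'(A-\alpha I)\mathbf{x}\\
\text{subject to} & \mathbf{x}\in\Delta,
\end{array}
\tag{1}
$$

where $\mathbf{x}'$ is the transpose of $\mathbf{x}$ and $\Delta$ consists of the nonnegative vectors of $\mathbb{R}^n$ whose entries sum to one. A point $\mathbf{x}\in\Delta$ is a *local maximizer* if $f_\alpha(\mathbf{y})\le f_\alpha(\mathbf{x})$ for all $\mathbf{y}\in\Delta$ sufficiently close to $\mathbf{x}$. The cluster it represents is its *support* $\sigma(\mathbf{x})=\{i: x_i>0\}$.

For a non-empty $S\subseteq V$, we write $A_S$ for the principal submatrix of $A$ on $S$, and

$$
\Delta_S=\{\mathbf{x}\in\Delta:\sigma(\mathbf{x})\subseteq S\}
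$$

for the associated face. Its relative interior $\mathrm{int}(\Delta_S)$ consists of the points with support exactly $S$. The $i$-th unit vector is $\mathbf{e}_i$, and $\lambda_{\max}$ stands for the largest eigenvalue.

The only outside fact used in proving the theorem is that a real symmetric matrix $M$ whose eigenvalues are all negative satisfies $\mathbf{z}'M\mathbf{z}<0$ for every $\mathbf{z}\ne\mathbf{0}$ (see, e.g., [2]). The earlier proofs use it too, in its Rayleigh-Ritz form.

## 3. The bound for the regularization parameter

Suppose that the objective is negative at $\mathbf{x}$, and hand a fraction $t$ of the total weight to an unused vertex. Shrinking $\mathbf{x}$ brings its value closer to zero, a gain of order $t$. The new vertex costs at most $\alpha t^2$, so for small $t$ the gain prevails. The following proof makes this precise.

**Theorem 1 (Pavan and Pelillo [6, Theorem 2]).** *Let $A$ be symmetric and nonnegative with zero diagonal, let $\emptyset\ne S\subsetneq V$, and let $\alpha>\lambda_{\max}(A_S)$. Then $\Delta_S$, and in particular $\mathrm{int}(\Delta_S)$, contains no local maximizer of $f_\alpha$ in $\Delta$.*

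*Proof.* Take any $\mathbf{x}\in\Delta_S$ and any $i\notin S$. All eigenvalues of $A_S-\alpha I$ are negative, so $f_\alpha(\mathbf{x})=-c$ with $c>0$. Since $x_i=a_{ii}=0$ and $(A\mathbf{x})_i\ge 0$, for every $t\in(0,1)$ with $\alpha t\le c$ we have, comparing term by term,

$$
\begin{aligned}
f_\alpha\big((1-t)\mathbf{x}+t\mathbf{e}_i\big)
&=-c(1-t)^2+2t(1-t)(A\mathbf{x})_i-\alpha t^2\\
&>-c(1-t)+0-ct\\
&=f_\alpha(\mathbf{x}).
\end{aligned}
\tag{2}
$$

These points lie in $\Delta$ and come arbitrarily close to $\mathbf{x}$, so $\mathbf{x}$ is not a local maximizer. □

## 4. Consequences and an example

The eigenvalue hypothesis served only to make $c$ positive. Thus, for $A$ as in Section 2 and any $\alpha\ge0$, inequality (2) shows that

$$
f_\alpha(\mathbf{x})\ge 0\quad\text{at every local maximizer }\mathbf{x}\text{ with }\sigma(\mathbf{x})\ne V.
\tag{3}
$$

We now recover the related bounds of [6, 10], keeping the same assumptions on $A$ and $\alpha$. Nothing in this section is needed for Theorem 1.

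### 4.1. Cluster size

The first consequence describes the root of the hierarchy.

**Proposition 1 ([6, Proposition 1]).** *For $\alpha>\lambda_{\max}(A)$, the function $f_\alpha$ is strictly concave, and program (1) has exactly one local maximizer, whose support is $V$.*

*Proof.* The matrix $A-\alpha I$ is negative definite. Hence $f_\alpha$ is strictly concave and has exactly one local maximizer on the compact convex set $\Delta$. The value there is negative, so by (3) the support is $V$. □

The second controls the lower levels. In [6] it is deduced from the spectral bound by comparing eigenvalues of nonnegative matrices. With (3), no eigenvalues are needed.

**Proposition 2 ([6, Section 4]).** *Suppose that all $a_{ij}\le1$, that $m$ is an integer with $1\le m<n$, and that $\alpha>m-1$. Then every local maximizer of (1) has more than $m$ vertices in its support.*

*Proof.* Let $\mathbf{x}\in\Delta$ have support $S$ with $|S|\le m$. Then

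$$
\mathbf{x}'A\mathbf{x}\le\sum_{\substack{j,k\in S\\ j<k}}2x_jx_k\le\sum_{\substack{j,k\in S\\ j<k}}(x_j^2+x_k^2)\le(m-1)\,\mathbf{x}'\mathbf{x}.
\tag{4}
$$

So $f_\alpha(\mathbf{x})<0$ and $S\neq V$, and (3) rules out $\mathbf{x}$. □

### 4.2. Constrained dominant sets

In [9, 10] a non-empty set $V\setminus S$ of selected vertices is exempt from regularization, in order to force every cluster to meet it.

**Proposition 3 (Zemene and Pelillo [10]).** *Let $\emptyset\ne S\subsetneq V$ and $\alpha>\lambda_{\max}(A_S)$. Then the support of every local maximizer of $\mathbf{x}'A\mathbf{x}-\alpha\sum_{j\in S}x_j^2$ in $\Delta$ meets $V\setminus S$.*

*Proof.* This objective equals $f_\alpha$ on $\Delta_S$ and is at least $f_\alpha$ everywhere. The points in (2) therefore improve on any $\mathbf{x}\in\Delta_S$ for this objective too. □

### 4.3. An example: A clique with isolated vertices

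The strict inequalities on $\alpha$ in Theorem 1 and Proposition 2 cannot be relaxed in general. Let $S$ be a clique of $m<n$ vertices with unit weights, let all other vertices be isolated, and take $\alpha=m-1=\lambda_{\max}(A_S)$. As all edges lie within $S$, the chain (4) holds for every $\mathbf{x}\in\Delta$, so $f_\alpha\le0$ on $\Delta$. At the barycenter of $\Delta_S$, both $\mathbf{x}'A\mathbf{x}$ and $\alpha\,\mathbf{x}'\mathbf{x}$ equal $(m-1)/m$. This point of $\mathrm{int}(\Delta_S)$ is therefore a global maximizer.

## 5. Conclusions

For symmetric, nonnegative similarities with zero diagonal, we have reduced the spectral bound of Pavan and Pelillo to one elementary inequality. It says that a boundary point of the simplex with negative objective value is improved by a short step toward any unused vertex, and it gives an explicit range of steps that work. The same inequality accounts for the single cluster at the root of the hierarchy, the size bound for similarities at most one, and the spectral bound in the constrained setting.
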